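# On the Implementation of Unambiguous and Nondeterministic Tree Automata in Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how many neurons nondeterminism costs when a tree automaton is implemented in a recursive neural network. Consider a nondeterministic frontier-to-root automaton with $m$ states, $l$ labels, and fixed rank $N\ge 2$, in which at most $k$ rules ever apply at the same node. We show that it can be implemented with $O(\sqrt{klm^N}\log^{5/2}(lm))$ threshold units, and with $O((klm^N)^{1/2+\varepsilon})$ units in a bounded number of layers. For every $k\le m$, a lower bound valid for any state coding and any number of layers shows that the first bound is tight up to logarithmic factors. In particular, the node complexity of unambiguous automata is $\sqrt{lm^{N+1}}$ up to such factors. On binary trees over a fixed alphabet this is $m^{3/2}$, against $m$ for deterministic automata and $m^2$ for the direct construction. The network for an unambiguous automaton can be found in randomized polynomial time. If $N$ is odd or $l\ge m$, the order $\sqrt{lm^{N+1}}$ is attained for all nondeterministic automata.**

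***Index Terms*—Automata implementation, node complexity, recursive neural networks, tree grammars, unambiguous automata.**

## I. Introduction

A recursive neural network processes a labeled tree by applying one feedforward network at every node, from the frontier up to the root [1], [2]. A tree automaton does the same with a table of rules. Automata therefore serve both to measure the power of these networks and to express knowledge that is to be inserted into them.

The *node complexity* of a class of automata is the number of units needed to implement its hardest member. Gori, Küchler, and Sperduti [3] studied it for deterministic automata with output, having $m$ states, $l$ labels, and rank $N$. For fixed $N$ their bounds are of order $\sqrt{lm^N}$, extending results for sequences [4], [5] and for Boolean functions [6]. Here we study the nondeterministic case, for two reasons.

1) *Theoretical Interest:* a deterministic automaton reads one entry of its table at each node, and this costs the square root of the size of the table. A nondeterministic automaton holds a set of states for each child, and may have to consult up to $m^N$ entries at once. It is not evident that any square-root law survives.
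2) *Application Perspectives:* one purpose named in [3] is the insertion of tree grammars. A regular tree grammar in normal form is a nondeterministic automaton [7], and determinization can require exponentially many states even if the grammar is unambiguous. The bounds of [3] are then exponential in the size of the grammar.

Determinization can be avoided. Nondeterministic automata were encoded directly in recurrent networks by Carrasco, Oncina, and Forcada [8], and in recursive networks by Forcada and Carrasco [9]. With first-order threshold units, a direct encoding spends one unit on each left-hand side of a rule, up to $lm^N$ in all. To our knowledge the least possible number has not been investigated. The closest result we know concerns running time on sequences: Chistikov *et al.* [10] evaluate an unambiguous automaton in $O(m)$ amortized steps per symbol.

We show that the cost is governed by the *load* $k$, the largest number of rules that apply at one node. For $1\le k\le m$ the node complexity is $\sqrt{klm^N}$ up to logarithmic factors. Deterministic automata have load one, and unambiguous automata have load at most $m$.

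The difficulty is already present for unambiguous automata on binary trees. Such an automaton can have on the order of $m^3$ rules, and on the order of $m^2$ pairs of states active at one node. We prove that these two quantities cannot both be large in the same part of the table. Using a convexity argument from information theory [11], we divide the table into logarithmically many levels. In each level, the number of rules times the number of simultaneously active tuples is $O(klm^N)$. We then run the coarse and fine selection of the telescopic technique [3], [12] for all active tuples at once, with a different interval length in each level.

Section II gives the definitions. Section III proves the upper bounds and Section IV the lower bound. Section V shows how to compute the network for an unambiguous automaton efficiently.

## II. Background

Throughout, $N\ge2$ is fixed and implied constants may depend on it. We assume $l,m\ge 2$, take logarithms to base two, and write $L=\log(lm)$.

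### A. Tree Automata

A tree is either the empty tree $\bot$ or a term $u(t_1,\dots,t_N)$, where $u$ is a label and the $t_j$ are trees. As in [3], missing children are represented by $\bot$.

*Definition 1:* A *nondeterministic frontier-to-root automaton* (NFRA) is a system $\mathcal A=(\mathcal U,\mathcal X,\Delta,I,F)$ where

- $\mathcal U=\{0,\dots,l-1\}$ is the set of labels;
- $\mathcal X=\{0,\dots,m-1\}$ is the set of states;
- $\Delta\subseteq\mathcal U\times\mathcal X^N\times\mathcal X$ is the set of rules;
- $I,F\subseteq\mathcal X$ are the frontier states and the final states.

The rule $(u,\mathbf q,r)$, with $\mathbf q=(q_1,\dots,q_N)$, has *configuration* $(u,\mathbf q)$ and *target* $r$. Each tree $t$ is assigned a set of states $S(t)$ as follows.

1) $S(\bot)=I$.
2) A rule $(u,\mathbf q,r)$ *applies* at the root of $t=u(t_1,\dots,t_N)$ if $q_j\in S(t_j)$ for all $j$. The set $S(t)$ consists of the targets of the rules that apply.

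The sets $S(t)$ are called *reachable*. A nonempty tree is *accepted* if $S(t)$ meets $F$. Equivalently, it has an *accepting run*: an assignment of states to its nodes and empty subtrees that follows a rule at each node, uses $I$ on the empty subtrees, and gives the root a state in $F$. The automaton is *unambiguous* if no tree has two accepting runs.

*Definition 2:* The *load* of $\mathcal A$ is the largest number of rules that apply at the root of a tree.

Deleting the states that occur in no accepting run preserves the language and does not increase the load. We assume that this has been done. In particular, every state lies in a reachable set.

*Lemma 1:* If every tree has at most $d$ accepting runs, then at most $d$ rules with a given target apply at any node. Hence the load is at most $dm$.

*Proof:* Take an accepting run in which the state $r$ occurs, and replace the subtree at that position by $t$. Distinct rules with target $r$ that apply at the root of $t$ give distinct accepting runs on the new tree. □

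### B. Recursive Neural Networks

We use the networks of [3], with state vectors of any length. A unit applies $\operatorname{sgn}$ to a real affine function of its inputs, where $\operatorname{sgn}(x)$ is one for $x\ge0$ and zero otherwise. A recursive network is a feedforward network of such units, in which connections may skip layers. Its inputs are the $\lceil\log l\rceil$ bits of the current label and the state vectors of the $N$ children. Designated units form the state vector of the current node, and a fixed binary vector represents $\bot$.

The network *implements* $\mathcal A$ if a designated output unit takes the value one at the root of exactly the accepted trees. Nothing else is required of the state vectors. Our bounds count all units.

A single unit can compare two binary numbers. It can also compute a conjunction of literals with one disjunction, since

$$a_1\wedge\dots\wedge a_s\wedge(b_1\vee\dots\vee b_t)=\operatorname{sgn}\Big(t\sum_i(a_i-1)+\sum_j b_j-1\Big).\tag{1}$$

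### C. Encoding of NFRA by Boolean Functions

In our constructions the state vector of $t$ is the characteristic vector of $S(t)$. Given the label $u$ and the vectors $x^1,\dots,x^N$ of the children, the network must compute

$$y_r=\bigvee_{\mathbf q:\,(u,\mathbf q,r)\in\Delta}x^1_{q_1}\wedge\dots\wedge x^N_{q_N}\qquad(r\in\mathcal X)\tag{2}$$

and the output $\bigvee_{r\in F}y_r$. It need only be correct on *legal* inputs, those in which each $x^j$ represents a reachable set $S_j$. A configuration is *active* if its label is the current one and its tuple lies in $S_1\times\dots\times S_N$.

## III. Upper Bounds

After collecting three tools, we give an elementary construction for arbitrary automata. We then turn to the main construction, first with a logarithmic and then with a bounded number of layers.

### A. Background Knowledge

The first lemma is a special case of the entropy splitting of Csiszár *et al.* [11]. We include its short proof.

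*Lemma 2:* Let $\mathcal S$ be a family of sets whose union is $\mathcal X$. There is a probability distribution on $\mathcal S$ whose marginals $a(q)=\Pr[q\in S]$ are positive and satisfy $\sum_{q\in S}1/a(q)\le m$ for every $S\in\mathcal S$.

*Proof:* Let $a$ maximize $\prod_q a(q)$ over the convex hull of the characteristic vectors $\chi_S$, $S\in\mathcal S$. The maximum is positive because $\mathcal S$ covers $\mathcal X$. The derivative of $\sum_q\ln((1-\tau)a(q)+\tau\chi_S(q))$ at $\tau=0$ equals $\sum_{q\in S}1/a(q)-m$, and it cannot be positive. □

The second lemma translates known sorting networks into threshold units.

*Lemma 3 (Sorting):* A list of $n\ge2$ words of $\beta$ bits can be sorted

1) with $O(n\beta\log n)$ units in $O(\log n)$ layers;
2) for each fixed $\eta>0$, with $O(n^{1+\eta}\beta)$ units in a bounded number of layers.

*Proof:* Ajtai, Komlós, and Szemerédi [13] give comparator networks of depth $O(\log n)$. A comparator takes one unit for the comparison and $O(\beta)$ units in two further layers for the exchange. This proves 1).

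For 2), first let $\eta=1$. Compare all pairs of words, breaking ties by position. The rank of a word is a sum of comparison bits, so two units test whether a given word has a given rank. Two more layers move the bits to their places.

Now use Leighton's columnsort [14]. If $s$ divides $r$ and $r\ge2(s-1)^2$, it sorts $rs$ words in four stages joined by fixed wiring. Each stage sorts at most $s+1$ groups of at most $r$ words. Take $s=\lceil n^{1/3}\rceil$ and $r=2s^2$, and pad the list. A bounded-depth sorter with exponent $1+\eta$ then yields one with $O(s\,r^{1+\eta}\beta)=O(n^{1+2\eta/3}\beta)$ units. Finitely many repetitions prove 2). □

The third lemma retrieves several stored strings at once. It uses random hashing in the manner of conflict resolution on a shared channel [15]. Batch codes [16] serve a similar purpose.

*Lemma 4 (Simultaneous Retrieval):* Fix $n$ strings of $\beta\ge1$ bits, and integers $K\ge1$, $c\ge2$, and $\nu\ge2n+2$. Put $\rho=1+\lfloor\log_cK\rfloor$. There is a network with selection inputs $s_1,\dots,s_n$, with $2\rho$ layers and $O(n\rho+cK\beta\log\nu)$ units, that outputs $O(cK\log\nu)$ strings. Whenever at most $K$ strings are selected, each of them occurs among the outputs, and every output is either zero or a selected string.

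*Proof:* Choose $D=\lceil2c\log\nu\rceil$ independent random maps $h_1,\dots,h_D$ from $\{1,\dots,n\}$ to a set of $16K$ buckets. Call an element of a set $P$ *isolated* if some $h_i$ puts it in a bucket with no other element of $P$. We claim that, with probability at least $1-1/\nu$, every $P$ with $|P|\le K$ has at most $\lfloor K/c\rfloor$ elements that are not isolated.

Fix such a $P$, a subset $P'$ of size $\sigma=\lfloor K/c\rfloor+1$, and one of the maps. Reveal its values on $P\setminus P'$, and then on $P'$ one at a time. Each element lands in an occupied bucket with conditional probability at most $1/16$. Suppose no element of $P'$ ends up alone. Then each one that lands in an empty bucket is joined there by a later one, so at least $\sigma/2$ land in occupied buckets. This has probability at most $2^\sigma16^{-\sigma/2}=2^{-\sigma}$.

The probability that this happens for all $D$ maps is at most $2^{-\sigma D}\le\nu^{-2K}$. There are at most $(n+1)^K2^K\le\nu^K$ pairs $(P,P')$, and the claim follows.

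Fix maps with the claimed property. One round of the network has two layers. For each map $h_i$ and bucket $v$, the first layer computes

$$g_{i,v}=\operatorname{sgn}\Big(1-\sum_{p:\,h_i(p)=v}s_p\Big).$$

The second layer outputs one string for each pair $(i,v)$. Its $j$th bit is

$$g_{i,v}\wedge\bigvee\{s_p:\ h_i(p)=v\text{ and string }p\text{ has a one in position }j\}.$$

The second layer also computes the new selection $s'_p=s_p\wedge\bigwedge_i\neg g_{i,h_i(p)}$. By (1), each of these bits takes one unit.

The round outputs the isolated selected strings and otherwise zeros, and it leaves at most $\lfloor K/c\rfloor$ strings selected. Repeat with this value in place of $K$. After $\rho$ rounds nothing is selected. The successive values of $K$ sum to at most $2K$, which gives the stated bounds. □

### B. Networks with Three Computational Layers

The usual device of splitting the arguments into two halves gives the following bound.

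*Theorem III.1 (Three Layers Implementation):* Every NFRA can be implemented with three computational layers and $O(\sqrt{lm^{N+1}}+m^{\lfloor N/2\rfloor+1})$ units. This is $O(\sqrt{lm^{N+1}})$ if $N$ is odd or $l\ge m$.

*Proof:* Let $j=\lceil N/2\rceil$. Split the bits of the label into parts $u'$ and $u''$ with $l_1$ and $l_2$ possible values, so that $l_1l_2<2l$.

The first layer has a unit for each $(u',q_1,\dots,q_j)$, which tests the first part of the label and the bits $x^1_{q_1},\dots,x^j_{q_j}$. The second layer has a unit for each $(u'',q_{j+1},\dots,q_N,r)$. Using (1), it tests the rest of the label, the remaining children, and the disjunction of the first-layer units that complete it to a rule. The third layer obtains each $y_r$, and the output, as a disjunction.

The first two layers have sizes $l_1m^j$ and $l_2m^{\lfloor N/2\rfloor+1}$, whose product is less than $2lm^{N+1}$. Take the least power of two $l_2$ for which the second size is at least the first. Such a value exists, as the choice $l_1=1$ shows. Then either $l_2=1$ or the two sizes are within a factor of four. □

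For binary trees over a fixed alphabet this is still $O(m^2)$, because the three states of a rule cannot be divided evenly. In the deterministic case one can also split the binary code of a single state. For a set of states this fails, since a set is not determined by its projections onto the two halves of the code.

### C. Networks with a Logarithmic Number of Layers

Our main result is the following.

*Theorem III.2 (Square-Root Law):* Every NFRA of load at most $k$, where $k\ge 1$, can be implemented with $O(\sqrt{klm^N}\,L^{5/2})$ units in $O(L)$ layers.

We may assume $k\le m^{N+1}$. The load enters the proof only through the following notion.

*Definition 3:* A function $a:\mathcal X\to(0,1]$ is *$k$-balanced* if

$$\sum_{q\in S}\frac1{a(q)}\le16m\quad\text{for every reachable set }S\tag{3}$$

and

$$\sum_{(u,\mathbf q,r)\in\Delta}a(q_1)\cdots a(q_N)\le kl.\tag{4}$$

The factor 16 leaves room for an approximation in Section V.

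*Lemma 5:* An NFRA of load at most $k$ has a $k$-balanced function.

*Proof:* Lemma 2, applied to the reachable sets, gives (3). Draw $S(t_1),\dots,S(t_N)$ independently from the resulting distribution, and fix a label $u$. A rule $(u,\mathbf q,r)$ applies at the root of $u(t_1,\dots,t_N)$ with probability $a(q_1)\cdots a(q_N)$. At most $k$ rules apply there, so these probabilities sum to at most $k$. Summing over $u$ gives (4). □

Fix a $k$-balanced function and let $e(q)=\lfloor\log(1/a(q))\rfloor$. By (3), $0\le e(q)\le\log(16m)$. A configuration or rule with tuple $\mathbf q$ has *type* $(e(q_1),\dots,e(q_N))$ and *level* $e(\mathbf q)=\sum_je(q_j)$. There are $O(L)$ levels. For each level $i$ set

$$K_i=\left\lfloor\frac{(16m)^N}{2^i}\right\rfloor,\qquad b_i=\frac{2^iZ}{m^NL^{3/2}},\qquad\text{where } Z=\sqrt{klm^N}.$$

On a legal input, (3) gives $\sum_{\mathbf q\in S_1\times\dots\times S_N}2^{e(\mathbf q)}\le(16m)^N$. Hence at most $K_i$ configurations of level $i$ are active. Put $H=2^NZL^{3/2}$. From the definitions, from (4), and from $2^{-e(q)}\le2a(q)$, we obtain

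$$K_ib_i=O(Z/L^{3/2}),\qquad\sum_{(u,\mathbf q,r)\in\Delta}\frac1{b_{e(\mathbf q)}}\le H.\tag{5}$$

Call a configuration of level $i$ *heavy* if it has at least $b_i$ rules. Call it *light* if it has at least one rule but fewer than $b_i$. By (5), at most $H$ configurations are heavy. The next lemma organizes the light ones.

*Lemma 6 (Paging):* The rules of the light configurations can be partitioned into $O(H)$ *pages*, each consisting of fewer than $2b_i$ rules of a single level $i$. Moreover, a network with three layers and $O(H)$ units marks some pages as *open*, so that on every legal input

1) each page containing an applicable rule is open;
2) at most $K_i$ pages of level $i$ are open.

*Proof:* Fix a type of level $i$. Its configurations form a product $\mathcal U\times V_1\times\dots\times V_N$, which we order lexicographically. Go through the light configurations in this order, adding all the rules of each to the current page. Start a new page as soon as the current one holds at least $b_i$ rules. Every page then has fewer than $2b_i$ rules.

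Except for the last page of each type, every page contributes at least one to the sum in (5). There are $O(\log^Nm)=O(H)$ types, and so $O(H)$ pages.

The *span* of a page is the lexicographic interval, within its type, from its first configuration to its last. Declare the page open if its span contains an active configuration. Then 1) is clear. The spans are disjoint, so 2) follows from the bound on active configurations.

A span is a union of at most $2N+1$ products $J\times P_1\times\dots\times P_N$, where $J$ is an interval of labels. Such a product contains an active configuration exactly when $u\in J$ and each $P_j$ meets $S_j$. This is a conjunction of two comparisons and $N$ disjunctions. Thus $O(1)$ units in three layers decide whether a page is open. □

Write a rule as a word of $O(L)$ bits: a leading one, followed by $u,q_1,\dots,q_N,r$ in binary. The zero word is called *blank*. Once the open pages have been retrieved, their rules must be tested against the input. We do this by sorting, a standard way to organize simultaneous memory accesses [17].

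*Lemma 7 (Evaluation):* Suppose that a network receives $u,x^1,\dots,x^N$ and a list of $G$ words, each a rule or a blank. It can compute the characteristic vector of the targets of those listed rules that apply. This takes $N+2$ sortings of $O(G+m)$ words of $O(L)$ bits, together with $O((G+m)L)$ units in a bounded number of further layers.

*Proof:* First blank every word whose label differs from $u$. Then perform the following step for $j=1,\dots,N$.

Prefix each rule with the key $(q_j,2)$ and each blank with the key $(0,0)$. For every state $q$ add two markers with blank contents. The first has key $(q,1)$ and a flag $\alpha=x^j_q$. The second has key $(q,3)$ and a flag $\gamma=x^j_q$. All other flags $\alpha,\gamma$ are zero. Sort by key. If position $p$ now holds a rule, the flags before it telescope:

$$\sum_{p'<p}(\alpha_{p'}-\gamma_{p'})=x^j_{q_j}.$$

One unit per position tests whether this sum is at least one. The next layer blanks the contents of the position if it is not. Keys and flags are then dropped.

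After these $N$ steps, exactly the applicable rules remain. Give each of them the key $(r,2)$, where $r$ is its target, and give blanks the key $(0,0)$. Add a marker with key $(r,3)$ for every state $r$, and sort. A rule with target $r$ remains exactly when the word immediately before the marker of $r$ is a rule. Append to every word a flag that says whether its predecessor is a rule. Finally, sort with the two components of the key exchanged. The markers now fill the last $m$ positions in order, and their flags form the required vector. □

*Proof of Theorem III.2:* Let $c\ge2$ be an integer parameter. The network has four parts.

1) One unit for each heavy configuration tests whether it is active.
2) The network of Lemma 6 finds the open pages.
3) For each level $i$ that has pages, the network of Lemma 4 retrieves the open ones. Here $K=K_i$, and each page is padded with blanks to $\lfloor2b_i\rfloor$ words. We use a common value of $\nu$ with $\log\nu=O(L)$, which is possible because $\log H=O(L)$.
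4) The network of Lemma 7 evaluates all the retrieved words.

The value $y_r$ is the disjunction of the $r$th output of part 4) and the units of the heavy configurations that have a rule with target $r$. One more unit gives the output.

On a legal input, every applicable rule either has a heavy configuration or lies in an open page. All open pages are retrieved, by Lemmas 4 and 6. No inapplicable rule contributes to $y_r$. Hence the network computes (2) on legal inputs, and by induction on the tree it implements $\mathcal A$.

Parts 1) and 2) take $O(H)$ units. By (5), the number of retrieved words is

$$G=O\Big(\sum_icK_ib_iL\Big)=O(cZL^{1/2}).\tag{6}$$

There are $O(H)$ pages in all, so part 3) takes $O(H\rho+GL)$ units in at most $2\rho$ layers, where $\rho=1+N\log_c(16m)$.

Now take $c=2$, so that $\rho=O(L)$ and $H\rho=O(ZL^{5/2})$. With the first sorter of Lemma 3, part 4) takes $O((G+m)L^2)$ units in $O(L)$ layers. Since $m\le Z$, the total is $O(ZL^{5/2})$. □

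### D. Networks with a Bounded Number of Layers

*Theorem III.3 (Bounded Depth Implementation):* For each fixed $\varepsilon>0$, every NFRA of load at most $k$ can be implemented with $O((klm^N)^{1/2+\varepsilon})$ units, in a number of layers that depends only on $\varepsilon$ and $N$.

*Proof:* We may assume $\varepsilon\le1$. Put $\eta=\varepsilon/2$, and use the preceding network with $c=\lceil Z^\eta\rceil$ and the second sorter of Lemma 3. Since $m^N\le Z^2$, we have $\rho\le1+4N+2/\eta$, so the number of layers is bounded. By (6) and $L\le 2\log Z$, the number of units is

$$O\big(H+(G+m)^{1+\eta}L\big)=O\big(Z^{(1+\eta)^2}L^2\big)=O(Z^{1+2\varepsilon}).\qquad\square$$

Lemma 1 now gives the result for unambiguous automata.

*Corollary 1:* Every unambiguous NFRA can be implemented with $O(\sqrt{lm^{N+1}}\,L^{5/2})$ units in $O(L)$ layers, and with $O((lm^{N+1})^{1/2+\varepsilon})$ units in a bounded number of layers. If up to $d$ accepting runs per tree are allowed, the same bounds hold with $dlm^{N+1}$ in place of $lm^{N+1}$.

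*Remarks:* Only words of $O(L)$ bits are compared, so all weights are integers bounded by a polynomial in $lm$. The threshold units can be replaced by sigmoid units through the rescaling described in [18].

## IV. A Lower Bound on the Node Complexity

We follow the counting method of [3]–[5]. Our networks may have long state vectors, and may represent one reachable set in many ways. We therefore count their behaviors on a fixed collection of test trees.

Let $m\ge5$ and $1\le k\le m$. Put $n=\lfloor(m-1)/2\rfloor$ and $\kappa=\min(k,\lfloor n/2\rfloor)$. Define $t_0=\bot$ and $t_{i+1}=0(t_i,\bot,\dots,\bot)$. The *test trees* are

$$0\big(u(t_{i_1},\dots,t_{i_N}),\,t_r,\,\bot,\dots,\bot\big),\qquad u\ne0,\quad0\le i_1,\dots,i_N,r<n.\tag{7}$$

There are fewer than $T=ln^{N+1}$ of them.

*Lemma 8:* The networks with at most $z$ units accept at most $z\,2^{nz}(T+1)^{2Wz}$ different sets of test trees, where $W=(N+1)z+\lceil\log l\rceil$.

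*Proof:* By adding unused units and zero weights, we may assume that there are exactly $z$ units, numbered in feedforward order, and that all of them belong to the state vector. Each unit has at most $W$ parameters, including its bias. On at most $T$ given inputs, such a unit has at most $(T+1)^W$ output patterns [19, ch. 3].

There are $z$ choices of the output unit and $2^{nz}$ choices of the state vectors of $t_0,\dots,t_{n-1}$. Fix these, and consider the roots of the trees $u(t_{i_1},\dots,t_{i_N})$. Once the patterns of the earlier units at these roots are fixed, so are the inputs of the next unit. Hence the $z$ units have at most $(T+1)^{Wz}$ joint patterns there.

Each joint pattern fixes the inputs of the network at the roots of the test trees. The same argument applied at those roots gives a second factor $(T+1)^{Wz}$. □

*Lemma 9 (Number of Distinguishable Automata):* There are $\binom n\kappa^{(l-1)n^N}$ unambiguous NFRA with at most $m$ states and load at most $k$ that accept pairwise different sets of test trees.

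*Proof:* For each $u\ne0$ and each $\mathbf i\in\{0,\dots,n-1\}^N$, choose a subset $E(u,\mathbf i)$ of $\{0,\dots,n-1\}$ of size $\kappa$. Take the states $p_0,\dots,p_{n-1},g_0,\dots,g_{n-1},f$, with $I=\{p_0\}$ and $F=\{f\}$. The rules are

1) $(0,(p_i,p_0,\dots,p_0),p_{i+1})$ for $i<n-1$;
2) $(0,(g_i,p_i,p_0,\dots,p_0),f)$ for $i<n$;
3) $(u,(p_{i_1},\dots,p_{i_N}),g_r)$ for $u\ne0$ and $r\in E(u,\mathbf i)$.

By induction, a reachable set is $\{p_i\}$, $\{f\}$, or a possibly empty set of states $g_r$. At a node labeled zero, at most one rule therefore applies. At any other node at most $\kappa$ rules apply, and their targets are distinct. So the load is at most $k$. Also, a run is determined by its state at the root, which makes the automaton unambiguous.

Since $S(t_i)=\{p_i\}$, the tree (7) is accepted exactly when $r\in E(u,\mathbf i)$. Different choices of $E$ thus give different sets of accepted test trees. □

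*Theorem IV.1 (Lower Bound):* For $m\ge5$ and $1\le k\le m$, some unambiguous NFRA with at most $m$ states and load at most $k$ requires

$$\Omega\left(\sqrt{\frac{klm^N\log(2m/k)}{\log(lm)}}\right)$$

units, whatever the weights, the state coding, and the number of layers.

*Proof:* We have $n\ge m/3$, $\kappa\ge k/9$, and $n/\kappa\ge\max(2,m/(3k))$. Since $\binom n\kappa\ge(n/\kappa)^\kappa$, the logarithm $B$ of the number in Lemma 9 satisfies

$$B=\Omega\big(klm^N\log(2m/k)\big).$$

If $z$ units suffice for all these automata, Lemma 8 gives $B=O(mz+zL^2+z^2L)$. Therefore

$$z=\Omega\Big(\min\big(B/m,\ B/L^2,\ \sqrt{B/L}\big)\Big).$$

Because $B=\Omega(lm^2)$, both $m$ and $L^2$ are $O(\sqrt B)$. Hence $z=\Omega(\sqrt{B/L})$. □

*Remarks:* Let $N=l=2$. A natural way to shrink (2) is to factor the transition tensor, computing

$$y_r=\operatorname{sgn}\Big(\sum_{h=1}^z\gamma_{rh}(\alpha_h\cdot x^1)(\beta_h\cdot x^2)+\theta_r\Big)$$

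with $z$ products. This cannot give Corollary 1. On pairs of singleton sets, the values $y_r$ are the signs of $m^3$ cubic polynomials in $O(mz)$ parameters. By Warren's bound [19, ch. 8], these have $2^{O(mz\log m)}$ sign patterns. Lemma 9 with $k=m$ requires $2^{\Omega(m^3)}$ patterns. So $z=\Omega(m^2/\log m)$, even for unambiguous automata.

Table I collects the bounds.

**TABLE I.** Node complexity for fixed rank $N\ge2$, with $L=\log(lm)$. The first row is from [3].

| automata | layers in the upper bound | upper bound | lower bound |
|---|---|---|---|
| deterministic, with output | 4 | $O(\sqrt{lm^N})$ | $\Omega(\sqrt{lm^N})$ |
| load $k\le m$ | $O(L)$ | $O(\sqrt{klm^N}\,L^{5/2})$ | $\Omega(\sqrt{klm^N\log(2m/k)/L})$ |
| unambiguous | $O(L)$ | $O(\sqrt{lm^{N+1}}\,L^{5/2})$ | $\Omega(\sqrt{lm^{N+1}/L})$ |
| arbitrary, $N$ odd or $l\ge m$ | 3 | $O(\sqrt{lm^{N+1}})$ | $\Omega(\sqrt{lm^{N+1}/L})$ |
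| arbitrary, $N$ even and $l<m$ | 3 | $O(m^{N/2+1})$ | $\Omega(\sqrt{lm^{N+1}/L})$ |

## V. Can the Network Be Found Without Determinization?

Lemma 5 optimizes over all reachable sets, and listing them amounts to determinizing the automaton. For unambiguous automata it is enough to know which *pairs* of states occur together.

*Definition 4:* The *exclusion graph* $\Gamma$ of $\mathcal A$ joins two distinct states if no reachable set contains both.

For sequences, the complement of this graph was used by Indzhev and Kiefer [20]. Every reachable set is independent in $\Gamma$. To compute the graph, first mark the pairs in $I\times I$. Then repeatedly mark $(r,r')$ whenever there are rules $(u,\mathbf q,r)$ and $(u,\mathbf q',r')$ with every $(q_j,q'_j)$ marked. This takes polynomial time and marks exactly the pairs that lie in a common reachable set.

We replace the convex hull of the reachable sets by the *theta body* $\mathrm{TH}(\Gamma)$. It consists of the vectors $(\langle v_*,v_q\rangle^2)_{q\in\mathcal X}$, where $v_*$ and the $v_q$ are unit vectors in a Euclidean space and $v_p\perp v_q$ for every edge $pq$. The following facts are due to Grötschel, Lovász, and Schrijver [21, Sec. 9.3].

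*Lemma 10:* The set $\mathrm{TH}(\Gamma)$ is compact and convex, and contains the characteristic vectors of the independent sets. If it contains $x$ and $0\le x'\le x$, it contains $x'$. Given a rational vector $w$ and a rational $\eta>0$, one can find in polynomial time a rational $y$ within distance $\eta$ of $\mathrm{TH}(\Gamma)$ such that $w\cdot y\ge w\cdot x-\eta$ for all $x\in\mathrm{TH}(\Gamma)$.

*Theorem V.1 (Efficient Insertion):* Given an unambiguous NFRA, a randomized algorithm constructs either network of Corollary 1 in time polynomial in $l$ and $m$. With probability at least $1-1/(lm)$, the network is correct on all trees.

*Proof:* We first show that every $a\in\mathrm{TH}(\Gamma)$ satisfies (4) with $k=m$, using Lovász's tensor product argument [22]. Consider distinct rules $(u,\mathbf q,r)$ and $(u,\mathbf q',r)$. If no pair $q_jq'_j$ were an edge, there would be trees $t_j$ with $q_j,q'_j\in S(t_j)$. Both rules would apply at the root of $u(t_1,\dots,t_N)$, contrary to Lemma 1. So, for fixed $u$ and $r$, the vectors $v_{q_1}\otimes\dots\otimes v_{q_N}$ of the rules are orthonormal. Bessel's inequality for $v_*\otimes\dots\otimes v_*$ gives

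$$\sum_{\mathbf q:\,(u,\mathbf q,r)\in\Delta}a(q_1)\cdots a(q_N)\le1.$$

Summing over $u$ and $r$ proves (4).

It remains to find a positive $a\in\mathrm{TH}(\Gamma)$ satisfying (3). The vector $a_0=(1/m,\dots,1/m)$ lies in $\mathrm{TH}(\Gamma)$. For a positive $a\in\mathrm{TH}(\Gamma)$, let $w(q)=1/a(q)$, and let $M$ be the maximum of $w\cdot x$ over $\mathrm{TH}(\Gamma)$. Then $M\ge w\cdot a_0\ge1$.

Apply Lemma 10 with $\eta=1/(8m)$, and let $\xi(q)$ be $\max(y(q)-\eta,0)$ rounded down to a multiple of $\eta$. The vector $\xi$ is dominated by a point of $\mathrm{TH}(\Gamma)$, so it lies in $\mathrm{TH}(\Gamma)$. Moreover,

$$w\cdot\xi\ge M-\eta-2\eta\sum_qw(q)\ge M/2.$$

Start with $a=a_0$ and compute $\xi$. If $w\cdot\xi<8m$, stop. Then $M<16m$, which implies (3) because reachable sets are independent. Otherwise replace $a$ by

$$a'=(1-\theta)a+\frac\theta2(a_0+\xi),\qquad\theta=\frac1{2m},$$

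and repeat. Throughout, $a\in\mathrm{TH}(\Gamma)$ and $a\ge a_0/2$. We have

$$\frac{a'(q)}{a(q)}\ge(1-\theta)\Big(1+\frac{\theta\xi(q)}{2a(q)}\Big),\qquad 0\le\frac{\theta\xi(q)}{2a(q)}\le\frac12.$$

Now $\log(1-\theta)\ge-2\theta$, and $\log(1+s)\ge s$ for $0\le s\le1$. Hence each replacement increases $\sum_q\log a(q)$ by at least $-2\theta m+4\theta m=1$. This sum starts at $-m\log m$ and is never positive, so there are at most $m\log m$ replacements. Each adds $O(\log m)$ bits to the common denominator of $a$.

We have thus found an $m$-balanced function in polynomial time. The rest of the construction in Section III is explicit, except for the maps of Lemma 4, which we draw at random. There are $O(L^2)$ rounds over all levels, and each fails with probability at most $1/\nu$. Taking $\nu$ to be a sufficiently large fixed power of $lm$ gives the stated probability and keeps $\log\nu=O(L)$. □

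## VI. Conclusion

Up to logarithmic factors, allowing $k\le m$ rules to apply at a node multiplies the node complexity of tree automata by $\sqrt k$. Over a fixed alphabet, the exponent of $m$ is therefore $N/2$ for deterministic automata and $(N+1)/2$ for unambiguous ones. A bounded number of layers comes arbitrarily close to this exponent. An unambiguous tree grammar in normal form can be compiled into a network of this size in randomized polynomial time.

Three questions are left open. The first is the exact power of the logarithm. The second is whether one fixed number of layers attains the exponent $(N+1)/2$ for unambiguous automata of even rank. The third concerns automata of even rank over a small alphabet whose load is far above $m$. For binary trees, our results place their node complexity only between $m^{3/2}/\sqrt{\log m}$ and $m^2$.
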